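# Accuracy of Bayesian Semi-Supervised Label Estimation with Unused Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian mixture can estimate missing labels in two ways: through its joint density (the generative model) or through its class probabilities alone (the discriminative model). When every label occurs, the generative model is known to be asymptotically more accurate. We ask what each model pays for a label that never occurs, and determine the leading term of both errors under the usual conjugate prior. In the generative model, the price of an unused label is the Dirichlet parameter $\eta$. In the discriminative model, it is $\min\{\eta,\gamma\sigma^2/\tau^2\}$, where $\sigma^2$ is the variance of the components, $\tau^2$ is the prior variance of their means, and $\gamma\in(2,4)$ is explicit. When half of the labels are unused, $\gamma=1+\sqrt2$. The second value in the minimum arises because the posterior moves all the means, including those of the observed classes, to a distance of order $\sqrt{\ln n}$. We obtain the exact condition under which this makes the discriminative model the better one.

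*Keywords:* latent-variable estimation, generative and discriminative models, phase transition, noncompact parameter space

## 1 Introduction

Mixture models are a standard tool for classification from partially labeled data. The same mixture can be fitted through the joint density of observations and labels, or through the conditional probability of the labels. For regular, well-specified models, the joint likelihood is the more efficient (Efron, 1975; Liang and Jordan, 2008). Its known failures are usually traced to misspecification (Cozman et al., 2003).

Yamazaki (2015) made this comparison for the Bayes estimation of the missing labels, with the Kullback–Leibler divergence as the error. He derived the coefficient of $1/n$ for each model and showed that the generative coefficient is the smallest. He also observed that the discriminative expression of a Gaussian mixture in $\mathbb R^M$ has $M$ redundant directions in its parameter. These directions do not affect his formula.

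That analysis requires every label to have positive probability. A list of classes drawn up in advance often includes some that the data source never produces. For the generative model without labels, redundant components have been studied by Rousseau and Mengersen (2011) and Yamazaki (2016). The latter uses singular learning theory (Watanabe, 2009), which assumes a compact parameter set. There, the coefficients are determined by the local geometry of the set of true parameters, and multiplying the prior by a smooth positive function does not change them.

For a discriminative model, an empty class is a case of separable data. Separation has been studied for fixed samples and for very wide priors (Di Gennaro et al., 2026; arXiv:2612.22195), and Owen (2007) studied logistic regression with a rare class. To our knowledge, the asymptotic error in the present setting has not been determined, and the theory for compact sets does not predict it.

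Our contributions are the following.

1. We derive the leading term of the error for both models, for any dimension and any numbers of used and unused labels.
2. We locate a phase transition, beyond which the discriminative posterior escapes to infinity. Its coefficient then depends on the prior variance, and can be irrational when all hyperparameters are rational.
3. We determine exactly when the discriminative model is more accurate.

Section 2 describes the data and the model, and Section 3 defines the estimators and their error. Section 4 states the results, which Section 5 interprets. All proofs are collected in the Appendix.

## 2 Data Structure and Model Expression

### 2.1 Formal Expressions of Data and Model

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent, with density
$$q(x,y)=a_y^*\,\mathcal N(x|b_y^*,\sigma^2E),\qquad x\in\mathbb R^M,\quad y\in\{1,\dots,K^*\},$$
where $K^*\ge1$, all $a_y^*>0$, and $E$ is the unit matrix. Fix $0<\alpha<1$, and let $m=\alpha n$ be an integer. The available data $D$ consist of all the $x_i$ and the first $m$ labels. The target is $Y_2=(y_{m+1},\dots,y_n)$.

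The learning model has $K=K^*+r$ labels, with $r\ge1$:
$$p(x,y|w)=a_y\,\mathcal N(x|b_y,\sigma^2E),\qquad w=(a_k,b_k)_{k\le K}.$$
The variance $\sigma^2$ is known. We call the labels $k>K^*$ *unused*; the learner is not told which they are. Under the prior $\varphi(w)$, the vector $a$ is Dirichlet$(\eta,\dots,\eta)$ and the $b_k$ are $\mathcal N(0,\tau^2E)$, all independent. The *reduced model* is the same model with $K^*$ labels. Its parameter is written $w'$, and its true parameter $w^*$.

### 2.2 Redundant Directions in the Discriminative Model

Set $\sigma=1$ in this subsection, and put
$$u=b_1,\qquad v_k=b_k-b_1,\qquad s_k=\ln(a_k/a_1).$$
Then $p(k|x,w)$ is proportional to $e^{\ell_k(x)}$, where
$$\ell_k(x)=s_k+v_k^\top(x-u)-\tfrac12|v_k|^2. \tag{1}$$
Any change of $u$ can be compensated by a change of the $s_k$. Thus the conditional likelihood does not identify $u$, although the prior depends on it. For the used labels, the affine functions $\ell_2,\dots,\ell_{K^*}$ have
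$$\bar d=(K^*-1)(M+1)$$
coefficients, which we collect in a vector $\theta$ with true value $\theta^*$.

## 3 The Bayes Estimation and Error Function

We keep the numbering of Yamazaki (2015), whose hybrid Model 2 is not treated here. The likelihoods are

- **Model 1 (discriminative):** $L_1(w,D)=\prod_{i\le m}p(y_i|x_i,w)$;
- **Model 3 (generative):** $L_3(w,D)=\prod_{i\le m}p(x_i,y_i|w)\prod_{i>m}p(x_i|w)$.

Both models use the same prior. With the posterior $p_l(w|D)\propto L_l(w,D)\varphi(w)$, the estimate and its error are
$$p_l(Y_2|D)=\int\prod_{i>m}p(y_i|x_i,w)\,p_l(w|D)\,dw,\qquad
D_l(n)=\frac1{(1-\alpha)n}\,\mathbb E\ln\frac{\prod_{i>m}q(y_i|x_i)}{p_l(Y_2|D)} .$$
The expectation is over all $n$ pairs.

## 4 Asymptotic Analysis of the Error Function

Let $I_{xy}$ and $I_x$ be the Fisher information matrices of $p(x,y|w')$ and $p(x|w')$ at $w^*$, and let
$$K_3=I_{xy}\big(\alpha I_{xy}+(1-\alpha)I_x\big)^{-1}.$$
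With $R=K/r$, define three constants:

| | $\gamma$ | $\xi_0$ | $\xi_1$ |
|---|---|---|---|
| $R\le4$ | $1+\sqrt R$ | $R^{-1/4}$ | $R^{-1/4}+R^{1/4}$ |
| $R\ge4$ | $4(1-1/R)$ | $2\sqrt2/R$ | $2\sqrt2\,(1-1/R)$ |

The rows agree at $R=4$, and $2<\gamma<4$. Finally, put
$$\lambda=r\min\Big\{\eta,\ \gamma\frac{\sigma^2}{\tau^2}\Big\}.$$

**Theorem 1.** *For every true parameter and all $\eta,\tau>0$,*
$$D_1(n)=\Big(\frac{\bar d}2+\lambda\Big)\frac{\ln(1/\alpha)}{(1-\alpha)n}+o\Big(\frac1n\Big),$$
$$D_3(n)=\Big(\frac12\ln\det K_3+r\eta\ln\frac1\alpha\Big)\frac1{(1-\alpha)n}+o\Big(\frac1n\Big).$$

Deleting the terms $\lambda$ and $r\eta\ln(1/\alpha)$ gives the regular formulas of Yamazaki (2015). The next theorem describes the two phases behind the minimum in $\lambda$.

**Theorem 2.** *Let $w$ be drawn from the posterior of Model 1. The following limits hold in probability.*

1. *If $\eta\tau^2<\gamma\sigma^2$, then $b_k/\sqrt{\ln n}\to0$ for all $k$, and $\ln a_k/\ln n\to-1$ for the unused labels.*
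2. *If $\eta\tau^2>\gamma\sigma^2$, then $\ln a_k/\ln n\to0$ for all $k$, and there is a random unit vector $e_n$ such that*
$$\frac{b_k}{\sigma\sqrt{\ln n}}-\xi_0e_n\to0\quad(k\le K^*),\qquad \frac{b_k}{\sigma\sqrt{\ln n}}-\xi_1e_n\to0\quad(k>K^*).$$

We write $D_1(n)<D_3(n)$ when the coefficients of $1/n$ satisfy this inequality.

**Corollary 3.** *The quantity*
$$\Delta=\frac{\bar d}2-\frac{\ln\det K_3}{2\ln(1/\alpha)}$$
*lies in $[0,\bar d/2]$, and $D_1(n)<D_3(n)$ if and only if $r(\eta-\gamma\sigma^2/\tau^2)>\Delta$. In particular, if $r(\eta-\gamma\sigma^2/\tau^2)>\bar d/2$, the discriminative model is more accurate for every true parameter and every $\alpha$.*

The proofs are given in the Appendix.

## 5 Discussions

### 5.1 On the Magnitude Relation in Corollary 3

Consider two Gaussian classes on the line, fitted with four labels and the uniform prior $\eta=1$. Here $\bar d=2$, $r=2$ and $\gamma=1+\sqrt2$. The discriminative model is better as soon as $\tau\ge2.2\,\sigma$, whatever the true parameter and the ratio of labels. With one used and one unused label,
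$$\frac{D_1(n)}{D_3(n)}\to\min\Big\{1,\ \frac{(1+\sqrt2)\sigma^2}{\eta\tau^2}\Big\},$$
which is arbitrarily small for a wide prior. This does not conflict with the optimality of Model 3 on average over the prior, since the prior gives probability zero to an unused label.

### 5.2 The Effect of the Escape on the Accuracy

We explain the constants informally, taking $\sigma=1$. Let $A$ be the total weight of the unused labels. The generative likelihood of the labeled data contains the factor $(1-A)^m$ wherever the means lie, so $A$ must be of order $1/n$. This costs $r\eta\ln n$ in prior log-probability.

The discriminative likelihood only requires the unused labels to be improbable at the sample points, which lie within a radius of about $\sqrt{2\ln n}$. Moving the unused means out of this region costs a multiple of $(\ln n)/\tau^2$. The Gaussian prior thus makes the two costs comparable.

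If $u$ were held fixed, the optimization in Lemma 4 would give the constant $4$. Its constraint would then be the exact-recovery boundary for sparse normal means (Genovese et al., 2012). The smaller constant $\gamma$ comes from the redundant directions of Section 2.2: the used means follow the unused ones part of the way.

The two rows of the table differ in which observations resist the escape. For $R<4$, many points contribute a little each. For $R>4$, the extreme points of the sample dominate. The random energy model has the same dichotomy (Derrida, 1981).

The error is a bounded difference of two free energies of order $\ln n$, so their leading terms do not determine it. Lemma 6 supplies the missing step, an approximate scale invariance that covers all the regimes at once. Since the relevant scale is $\sqrt{\ln n}$, we expect slow convergence, and we claim no rate.

## 6 Conclusion

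We have found the asymptotic cost of unused labels in the generative and discriminative versions of a Gaussian mixture. The generative model removes them by shrinking their weights. The discriminative model can also move them away from the data, and it does so when $\eta\tau^2>\gamma\sigma^2$. Its error is then governed by the tail of the prior, and the saving can outweigh the information in the unlabeled data.

## Appendix

Rescale $x$ so that $\sigma=1$, and write $\kappa=\sigma^2/\tau^2$ and $L=\ln n$. The index $j$ runs over the unused labels. Positive constants $C$ and $c$ may change from line to line.

### Preparations

We use the coordinates $(\theta,\omega)$, where $\omega=(u,(v_j,s_j)_j)$. The map from $(b_1,\dots,b_K,s_2,\dots,s_K)$ to $(\theta,\omega)$ has unit Jacobian. Hence the prior density is proportional to $e^{-V(\theta,\omega)}$, where
$$V=\frac\kappa2\sum_{k\le K}|u+v_k|^2+\eta\sum_{k\le K}\Big(\ln\sum_{l\le K}e^{s_l}-s_k\Big).$$
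Here $v_1=0$ and $s_1=0$. For the other used labels, $v_k$ is part of $\theta$, and $s_k=\ell_k(0)+v_k^\top u+|v_k|^2/2$. The function $V$ is Lipschitz in each $s_j$, and for all $\theta$,
$$V\ge c\Big(|u|^2+\sum_j|v_j|^2+\sum_j|s_j|\Big). \tag{2}$$

For a used label $y$,
$$p(y|x,w)=\frac{e^{\ell_y(x)}}{H_\theta(x)}\cdot\frac1{1+\psi_{\theta,\omega}(x)},\qquad
H_\theta=\sum_{k\le K^*}e^{\ell_k}\ge1,\qquad \psi_{\theta,\omega}=\frac{\sum_je^{\ell_j}}{H_\theta}. \tag{3}$$
We omit $\theta$ when it equals $\theta^*$. Both $\ln H(x)$ and $\ln q(x)+|x|^2/2$ are Lipschitz on $\mathbb R^M$. Define
$$\Lambda(\omega)=\sum_i\ln\big(1+\psi_\omega(x_i)\big),\qquad W_n=\int e^{-V(\omega)-\Lambda(\omega)}d\omega,\qquad f(n)=-\mathbb E\ln W_n .$$
Let $\tilde f(n)$ be the same quantity when the sample size is Poisson with mean $n$, where $n$ may now be real.

The first lemma solves the limiting optimization problem. Put
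$$V_\infty(\omega)=\frac\kappa2\Big(K^*|u|^2+\sum_j|u+v_j|^2\Big)+\eta\Big(K\max_j(s_j)_+-\sum_js_j\Big),$$
$$\mathcal F=\big\{\omega:\ \ell_j(x)\le|x|^2/2-1\ \text{ for all } j \text{ and all } |x|\le\sqrt2\big\}.$$

**Lemma 4.** *The minimum of $V_\infty$ on $\mathcal F$ is $\lambda$. If $\eta<\gamma\kappa$, the only minimizer is $u=v_j=0$, $s_j=-1$. If $\eta>\gamma\kappa$, the minimizers are $u=\xi_0e$, $u+v_j=\xi_1e$, $s_j=0$, where $e$ is any unit vector.*

*Proof.* By (1),
$$\ell_j(x)-|x|^2/2+1=s_j+1-u^\top v_j-|x-v_j|^2/2 .$$
Therefore $\omega\in\mathcal F$ exactly when $s_j\le\Gamma(u,v_j)-1$ for all $j$, where
$$\Gamma(u,v)=u^\top v+\tfrac12\big(|v|-\sqrt2\big)_+^2 .$$
The coefficient of $\eta$ in $V_\infty$ is at least $\sum_j(-s_j)_+$, and it vanishes only if all $s_j=0$. So, on $\mathcal F$,
$$V_\infty\ge\sum_j\Big\{\kappa Q(u,v_j)+\eta\big(1-\Gamma(u,v_j)\big)_+\Big\},\qquad Q(u,v)=\tfrac12\big(R|u|^2+2u^\top v+|v|^2\big). \tag{4}$$

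We first minimize $Q$ subject to $\Gamma\ge1$. Let $y=|v|>0$ and $z=u^\top v/y$. Then $Q\ge(Rz^2+2zy+y^2)/2$, with equality only if $u$ is parallel to $v$. The constraint reads
$$z\ge1/y\quad(y\le\sqrt2),\qquad z\ge\sqrt2-y/2\quad(y\ge\sqrt2).$$
The line is tangent to the hyperbola, so this region is convex. The quadratic form is strictly convex because $R>1$.

The point $(z,y)=(\xi_0,\xi_1-\xi_0)$ lies on the hyperbola if $R\le4$ and on the line if $R\ge4$. The gradient $(Rz+y,\,z+y)$ at this point equals $(1+\sqrt R)(y,z)$ in the first case, and $2\sqrt2(1-1/R)(2,1)$ in the second. Both are inner normals. Thus the point is the unique minimizer, and the minimum is $\gamma$.

For $t\ge1$ we have $\Gamma(tu,tv)\ge t^2\Gamma(u,v)$, while $Q$ is homogeneous of degree two. It follows that $Q\ge\gamma\bar\Gamma$ everywhere, where $\bar\Gamma=\min\{\Gamma_+,1\}$. Each summand in (4) is therefore at least
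$$\kappa\gamma\bar\Gamma+\eta(1-\bar\Gamma)\ge\min\{\eta,\gamma\kappa\}.$$
The two configurations in the statement belong to $\mathcal F$ and have values $r\eta$ and $r\gamma\kappa$. If $\eta<\gamma\kappa$, equality forces $Q=0$ and $s_j=-1$. If $\eta>\gamma\kappa$, it forces $\Gamma\ge1$, $Q=\gamma$ and $s_j=0$. The direction $e$ is that of $u$, so it is common to all $j$. **(End of Proof)**

Let $\hat\omega=(u/\sqrt L,(v_j/\sqrt L,s_j/L)_j)$. Write $W_n(\mathcal C)$ for the part of $W_n$ coming from $\hat\omega\in\mathcal C$.

**Lemma 5.** *The following hold for both fixed and Poisson sample sizes.*

*(a) If $\mathcal C$ is closed and $\lambda'<\inf_{\mathcal C\cap\mathcal F}V_\infty$, then $\mathbb EW_n(\mathcal C)\le n^{-\lambda'}$ for large $n$.*

*(b) For each $\epsilon>0$ and large $n$, we have $-\ln W_n\le(\lambda+\epsilon)L+Y_n$, where $Y_n\ge0$ and $\mathbb EY_n\to0$.*

*Consequently, $f(n)/L$ and $\tilde f(n)/L$ tend to $\lambda$.*

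*Proof.* Uniformly for $\hat\omega$ and $x$ in compact sets,
$$\frac{V(\omega)}L\to V_\infty(\hat\omega),\qquad \frac{\ln\psi_\omega(\sqrt Lx)}L\to\max_j\hat\ell_j(x),\qquad\frac{\ln\big(nq(\sqrt Lx)\big)}L\to1-\frac{|x|^2}2,$$
where $\hat\ell_j$ is (1) evaluated at $\hat\omega$.

(a) Choose $\lambda'<\lambda_1<\lambda_2<\inf_{\mathcal C\cap\mathcal F}V_\infty$. By (2), every positive power of $e^{-V}$ is integrable. So the region $V>\lambda_1L$ contributes $o(n^{-\lambda'})$.

In the remaining region, for large $n$, the point $\hat\omega$ lies in the compact set $\mathcal C\cap\{V_\infty\le\lambda_2\}$, which does not meet $\mathcal F$. Each point of this set has some $j$ and $x$ with $1-|x|^2/2+\min\{0,\hat\ell_j(x)\}>0$. By compactness, $n\int q\psi_\omega/(1+\psi_\omega)\ge n^c$ uniformly. For either kind of sample,
$$\mathbb Ee^{-\Lambda(\omega)}\le\exp\Big(-n\int\frac{q\psi_\omega}{1+\psi_\omega}\Big)\le e^{-n^c},$$
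which proves (a).

(b) Lower the $s_j$ of a minimizer slightly. This gives a ball $\mathcal B$ of values of $\hat\omega$ and a number $\delta>0$ such that, on $\mathcal B$,
$$V_\infty\le\lambda+\epsilon/2,\qquad \hat\ell_j(x)\le|x|^2/2-1-\delta\quad\text{for }|x|^2\le2+\delta.$$
For $|x|^2\le(2+\delta)L$, this gives $nq\psi_\omega\le n^{-\delta/2}$. Elsewhere, $\ln(1+\psi_\omega)\le CL(1+|x|)$, and the integral of $nq(x)(1+|x|)$ is at most $n^{-c}$. Hence $\mathbb E\Lambda\to0$ uniformly on $\mathcal B$. Restrict $W_n$ to $\mathcal B$ and apply Jensen's inequality, taking $Y_n$ to be the average of $\Lambda$ over $\mathcal B$.

The last assertion follows from (b), and from (a) together with $-\mathbb E\ln W_n\ge-\ln\mathbb EW_n$. **(End of Proof)**

**Lemma 6.** $f(n)-f(\alpha n)\to\lambda\ln(1/\alpha)$.

*Proof.* We first treat Poisson samples. Fix $t\in\mathbb R$ and $0<\epsilon<1$, and put
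$$g=1+\frac{t+\epsilon}L,\qquad \beta=e^{-\epsilon/2},\qquad\delta=\frac{\epsilon}{8(|t|+1)},\qquad T\omega=\big(\sqrt g\,u,\ (\sqrt g\,v_j,\ gs_j-\epsilon)_j\big).$$
We will prove
$$\tilde f(ne^t)\le g\tilde f(n)+C\epsilon+o(1), \tag{5}$$
with $C$ independent of $\epsilon$.

*Step 1: scaling.* The sample of mean size $n$ has intensity $\mu=nq$. The sample of mean size $ne^t$, with its points divided by $\sqrt g$, has intensity $\mu'(x)=g^{M/2}ne^tq(\sqrt g\,x)$. Write $\psi=\psi_\omega$ and $\psi'(x)=\psi_{T\omega}(\sqrt g\,x)$. We use three facts.

- Replacing $(\omega,x)$ by $(T\omega,\sqrt g\,x)$ changes $\ell_j$ into $g\ell_j-\epsilon$.
- A Lipschitz function $\rho$ satisfies $\rho(\sqrt g\,x)=g\rho(x)+O((1+|x|)/L)$.
- For a fixed number of terms, $\ln\sum_ke^{gz_k}=g\ln\sum_ke^{z_k}+O(1/L)$, uniformly in $z$.

They give $\ln\mu'=g\ln\mu-\epsilon+o(1)$ and $\ln\psi'=g\ln\psi-\epsilon+o(1)$, uniformly for $|x|\le2\sqrt L$ and all $\omega$. Hence, for large $n$,
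$$\mu'\le\beta\mu^g,\qquad\psi'\le\beta\psi^g\qquad(|x|\le2\sqrt L). \tag{6}$$

Divide $\mathbb R^M$ into the ball $\mathcal R_1=\{|x|^2\le2(1-\delta)L\}$, the shell $\mathcal R_2=\{2(1-\delta)L<|x|^2\le2(1+\delta)L\}$, and the exterior $\mathcal R_3$. Let $\Lambda_2$ be the part of $\Lambda$ coming from the shell, and define
$$J(\omega)=\int_{\mathcal R_1}\frac{\mu\psi}{1+\psi}\,dx,\qquad U=V+J+\Lambda_2,\qquad\Omega=\{V+J\le L^{3/2}\}.$$
The set $\Omega$ is not random. On it, (2) gives $|u|,|v_j|\le CL^{3/4}$ and $|s_j|\le CL^{3/2}$. The definition of $V$ and the third fact above then yield
$$V(T\omega)\le gV(\omega)+C\epsilon+o(1)\qquad(\omega\in\Omega). \tag{7}$$

*Step 2: the ball and the exterior.* Let $\omega\in\Omega$. For large $n$, the logarithm of $\mu\psi/(1+\psi)$ is $L$-Lipschitz on $\mathcal R_1$. So this function is at most $CL^MJ\le CL^{M+3/2}$ there. Since $\mu\ge n^{\delta/2}$ on $\mathcal R_1$, we obtain $\psi=o(1)$ and $\mu\psi\le L^{M+2}$ uniformly.

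Where $\mu\psi\ge L^{-M}$, it follows that $(\mu\psi)^g=(1+o(1))\mu\psi$. Elsewhere $(\mu\psi)^g\le2L^{-M}$, and $\mathcal R_1$ has volume $O(L^{M/2})$. By (6),
$$\int_{\mathcal R_1}\mu'\ln(1+\psi')\le\beta^2(1+o(1))J+o(1)\le gJ+o(1). \tag{8}$$
On $\mathcal R_3$ we have $\ln(1+\psi')\le CL^{3/2}(1+|x|)$, while $\int_{\mathcal R_3}\mu'(x)(1+|x|)dx\le n^{-\delta/2}$. Thus (8) remains true when the integral is extended to $\mathcal R_1\cup\mathcal R_3$.

*Step 3: the shell.* Here $|\ln\mu|\le2\delta L$, so (6) and the choice of $\delta$ give $\mu'\le\mu$. Couple the samples by thinning, so that the shell points of intensity $\mu'$ are a subset of those of intensity $\mu$. Let $N$ be the number of the latter. Then $\mathbb EN\le n^{3\delta/2}$.

Consider the function $z\mapsto1+\beta z^g-(1+z)^g$. It is at most $n^{-2\delta}$ for $0\le z\le n^{-3\delta}$. It is nonincreasing for larger $z$, because there $(z/(1+z))^{1-g}\ge\beta$. Consequently, $\ln(1+\psi')\le g\ln(1+\psi)+n^{-2\delta}$ on the shell. The sum of $\ln(1+\psi')$ over the thinned shell points is therefore at most
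$$g\Lambda_2(\omega)+n^{-2\delta}N. \tag{9}$$

*Step 4: two applications of Jensen's inequality.* Put $\mathcal W=\int e^{-U}d\omega$ and $\mathcal W_\Omega=\int_\Omega e^{-U}d\omega$.

For the sample of mean size $n$, discard the exterior points, which can only increase $W_n$. Then move the expectation over the points of $\mathcal R_1$ inside the logarithm. By the Laplace functional of a Poisson process, their factor has mean $e^{-J}$. Hence
$$-\tilde f(n)\le\mathbb E\ln\mathcal W. \tag{10}$$

For the sample of mean size $ne^t$, restrict the integral to $T\Omega$ and change variables. The Jacobian tends to one. The logarithm of the integral is a convex functional of the exponent. So, conditionally on the shell points, we get a lower bound by replacing the sums over $\mathcal R_1$ and $\mathcal R_3$ by their means. With (7)–(9),
$$-\tilde f(ne^t)\ge\mathbb E\ln\int_\Omega e^{-gU}d\omega-C\epsilon-o(1). \tag{11}$$

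*Step 5: removing the exponent $g$.* If $g\ge1$, Hölder's inequality and $\operatorname{vol}\Omega\le L^C$ give
$$\ln\int_\Omega e^{-gU}\ge g\ln\mathcal W_\Omega-o(1).$$
Suppose that $g<1$, and let $\omega\in\Omega$. Move $u$ and the $v_j$ by at most $1/L$, and lower each $s_j$ by an amount in $[1,2]$. This decreases $\psi$ on $\mathcal R_1\cup\mathcal R_2$ and changes $V$ by $O(1)$. Hence $e^{-U(\omega)}\le L^C\mathcal W$, and so
$$\int_\Omega e^{-gU}\ge(L^C\mathcal W)^{g-1}\mathcal W_\Omega.$$
In both cases,
$$\ln\int_\Omega e^{-gU}\ge g\ln\mathcal W-2\ln(\mathcal W/\mathcal W_\Omega)-o(1). \tag{12}$$

By (2), $\mathcal W-\mathcal W_\Omega\le C\exp(-L^{3/2}/2)$. On the set where $|u|,|v_j|\le1$ and $s_j\in[-2L-1,-2L]$, we have $V=O(L)$, and $\psi\le1/n$ on $\mathcal R_1\cup\mathcal R_2$. This set lies in $\Omega$, so $\mathcal W_\Omega\ge n^{-C}e^{-N/n}$. Since $\mathbb Ee^{N/n}$ is bounded, $\mathbb E\ln(\mathcal W/\mathcal W_\Omega)\to0$. Now (10)–(12) prove (5).

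*Step 6: conclusion.* By (5) and Lemma 5, letting $\epsilon\downarrow0$,
$$\limsup_n\{\tilde f(ne^t)-\tilde f(n)\}\le\lambda t\qquad\text{for every real }t.$$
Applying this with $-t$ shows that the difference converges to $\lambda t$.

The sequence $f(n)$ is nondecreasing, because $\Lambda$ has nonnegative terms. It is $O(n)$, by Jensen's inequality on a fixed bounded set of $\omega$. Poisson tail bounds therefore give, for each $\epsilon>0$,
$$\tilde f(ne^{-\epsilon})-o(1)\le f(n)\le\tilde f(ne^{\epsilon})+o(1).$$
The lemma follows. **(End of Proof)**

### Proof of Theorem 1

**The discriminative model.** As in Yamazaki (2015),
$$(1-\alpha)nD_1(n)=F(n)-F(\alpha n),\qquad F(n)=-\mathbb E\ln Z_n,\qquad Z_n=\int\prod_{i\le n}\frac{p(y_i|x_i,w)}{q(y_i|x_i)}\varphi(w)dw.$$
By Lemma 6, it suffices to show that
$$F(n)=\frac{\bar d}2\ln n+f(n)+\text{const}+o(1). \tag{13}$$

By (3), $Z_n$ is a constant multiple of $\int e^{G_n(\theta)}W_n(\theta)d\theta$. Here $W_n(\theta)$ is $W_n$ with $\theta$ in place of $\theta^*$, and $G_n$ is the log-likelihood ratio of a multinomial logistic regression with $K^*$ classes. The function $G_n$ is concave, and its third derivatives are bounded by $C\sum_i(1+|x_i|)^3$. Its Fisher matrix $I$ is positive definite because $q(x)>0$ everywhere. If $K^*=1$, the variable $\theta$ is absent and (13) is exact.

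Put $\zeta_n=n^{-1/2}\nabla G_n(\theta^*)$. Let $\mathcal E$ be the event that
$$\max_i|x_i|\le L,\qquad\sum_ie^{|x_i|}\le Cn,\qquad|\zeta_n|\le L^2,\qquad\|\nabla^2G_n(\theta^*)+nI\|\le L^2\sqrt n .$$
Chebyshev's inequality and the Gaussian tail give $P(\mathcal E^c)=O(L^{-4})$.

Restrict the integrals to $|u|,|v_j|\le1$, $s_j\in[-L-1,-L]$ and $|\theta-\theta^*|\le1/n$. There $\psi\le Ce^{|x|}/n$, and so
$$\min\{\ln Z_n,\ln W_n\}\ge-CL-\frac Cn\sum_ie^{|x_i|}. \tag{14}$$
Also $\mathbb EZ_n\le1$ and $W_n\le C$. Hence $\ln Z_n$ and $\ln W_n$ have second moments $O(L^2)$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o(1)$ to their expectations.

Work on $\mathcal E$, and let $|\theta-\theta^*|\le n^{-2/5}$. At every sample point, $|\ln H_\theta-\ln H|\le n^{-1/3}$. Thus $\psi_{\theta,\omega}$ lies between $\psi_{\omega_-}$ and $\psi_{\omega_+}$, where $\omega_\pm$ shifts all the $s_j$ by $\pm n^{-1/3}$. For $|u|\le L$, we have $V(\theta,\omega)=V(\omega_\pm)+o(1)$. The region $|u|>L$ contributes $O(e^{-cL^2})$, whereas $W_n\ge n^{-C}$ by (14). Therefore, uniformly,
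$$W_n(\theta)=(1+o(1))W_n. \tag{15}$$

The rest is the usual Laplace argument (Clarke and Barron, 1990). On the same ball,
$$G_n(\theta)=\sqrt n\,\zeta_n^\top(\theta-\theta^*)-\frac n2(\theta-\theta^*)^\top I(\theta-\theta^*)+o(1).$$
This is at most $-cn^{1/5}$ on the boundary, and by concavity the same bound holds outside. Since $\int W_n(\theta)d\theta\le C$, the outside is negligible. So, uniformly on $\mathcal E$,
$$\ln Z_n=\ln W_n-\frac{\bar d}2\ln n+\frac12\zeta_n^\top I^{-1}\zeta_n+\text{const}+o(1).$$
The quadratic form has mean $\bar d$ and a bounded second moment. Taking expectations proves (13).

**The generative model.** Let $\Pi$ be the posterior given only the $m$ labeled pairs. For $z=x$ or $z=(x,y)$, put
$$B_z=\int\prod_{i>m}\frac{p(z_i|w)}{q(z_i)}\,\Pi(dw).$$
Then $(1-\alpha)nD_3(n)=\mathbb E\ln B_x-\mathbb E\ln B_{xy}$. Let $\Pi'$ and $B'_z$ be the corresponding objects of the reduced model.

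By conjugacy, the following are independent under $\Pi$:

- the unused weight $A$, which is Beta$(r\eta,K^*\eta+m)$;
- the parameter $w'=(a_k/(1-A),b_k)_{k\le K^*}$, which has law $\Pi'$;
- the unused means and their relative weights, which keep their prior law.

The Beta integral gives $\pi_n:=\int(1-A)^{n-m}d\Pi\to\alpha^{r\eta}$. Moreover,
$$B_{xy}=\pi_nB'_{xy},\qquad B_x\ge\pi_nB'_x. \tag{16}$$

The $\chi^2$-divergence of $p(x|w)$ from $p(x|w')$ is at most $A^2\max_je^{|b_j-b_1|^2}/a_1'$, which is $O_P(n^{-2})$. The total variation distance between their $(n-m)$-fold products therefore tends to zero in probability. Bounded convergence gives
$$\mathbb E|B_x-B'_x|\to0. \tag{17}$$

Let $h=\sqrt n(w'-w^*)$, $S=(\alpha I_{xy})^{-1}$ and $J_z=(1-\alpha)I_z$. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), which here can also be read off the Dirichlet and normal posteriors. It says that the law of $h$ under $\Pi'$ is within $o_P(1)$ in total variation of $\mathcal N(\chi_n,S)$, where $\chi_n$ converges in law to $\chi\sim\mathcal N(0,S)$.

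Uniformly for bounded $h$, Taylor expansion shows that the likelihood ratio in $B'_z$ is $\exp(h^\top\zeta_{z,n}-h^\top J_zh/2+o_P(1))$. Here $\zeta_{z,n}$ is independent of the labeled data and converges in law to $\zeta\sim\mathcal N(0,J_z)$. The likelihood ratio has mean one for each $h$. So truncating $h$, or replacing $\Pi'$ by its normal approximation, changes $B'_z$ in conditional $L^1$ norm by at most the variation of the measure changed.

It follows that $\ln B'_z$ converges in law to the logarithm of a Gaussian integral, namely
$$-\tfrac12\ln\det(E+SJ_z)+\tfrac12(\zeta+S^{-1}\chi)^\top(J_z+S^{-1})^{-1}(\zeta+S^{-1}\chi)-\tfrac12\chi^\top S^{-1}\chi .$$
The two quadratic forms have the same mean. By (17), $\ln B_x$ has the same limit law as $\ln B'_x$.

It remains to check uniform integrability. For the upper tails, $B_z$ and $B'_z$ have mean at most one. For the lower tails, by (16) it is enough to treat $B'_z$. Jensen's inequality gives
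$$-\ln B'_z\le\int\sum_{i>m}\ln\frac{q(z_i)}{p(z_i|w')}\,\Pi'(dw').$$
Let $\varepsilon=\max_k\{|\ln(a'_k/a^*_k)|+|b_k-b_k^*|\}$. Each summand is bounded in absolute value by $C\varepsilon(1+\varepsilon+|x_i|)$, and its mean lies in $[0,C\varepsilon^2]$. The right side therefore has second moment at most $C\,\mathbb E\int(n\varepsilon^2+n^2\varepsilon^4)d\Pi'$.

This quantity is bounded. When every class count is at least $cn$, the explicit Dirichlet and normal posteriors give fourth moments of order $n^{-2}$. The opposite event has exponentially small probability, and the moments on it grow at most polynomially.

We conclude that
$$(1-\alpha)nD_3(n)\to r\eta\ln\frac1\alpha+\frac12\ln\frac{\det(E+SJ_{xy})}{\det(E+SJ_x)}=r\eta\ln\frac1\alpha+\frac12\ln\det K_3 .$$
**(End of Proof)**

### Proof of Theorem 2

The posterior uses $m$ observations, and $\ln m/\ln n\to1$. We may thus write $n$ for $m$.

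Let $\mathcal C$ be the set of points at distance at least $\epsilon$ from the minimizers in Lemma 4, and let $\mathcal C'$ be the same set with $\epsilon/2$. Since $V_\infty$ has compact sublevel sets, $\inf_{\mathcal C'\cap\mathcal F}V_\infty>\lambda$. Lemma 5 gives $W_n(\mathcal C')/W_n\to0$ in probability.

The proof of (13) shows that the posterior concentrates on $|\theta-\theta^*|\le n^{-2/5}$. The comparison leading to (15) moves $\hat\omega$ by $o(1)$. It therefore bounds the posterior probability of $\hat\omega\in\mathcal C$, on $\mathcal E$, by $(1+o(1))W_n(\mathcal C')/W_n+o(1)$.

Hence $\hat\omega$ approaches the set of minimizers in probability. For a used label, $b_k=u+O_P(1)$ and $s_k=O_P(\sqrt L)$. Both assertions now follow from Lemma 4 and $\ln a_k=s_k-\ln\sum_le^{s_l}$. **(End of Proof)**

### Proof of Corollary 3

The matrix $I_{xy}-I_x$ is the Fisher information of $p(y|x,w')$, which depends on $w'$ only through $\theta$. It is positive semidefinite and has rank at most $\bar d$. Therefore the eigenvalues $\nu_i$ of $I_{xy}^{-1}I_x$ lie in $[0,1]$, and at most $\bar d$ of them differ from one. Hence
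$$0\le\ln\det K_3=-\sum_i\ln\big(\alpha+(1-\alpha)\nu_i\big)\le\bar d\ln(1/\alpha),$$
and $0\le\Delta\le\bar d/2$. By Theorem 1,
$$(1-\alpha)n\{D_3(n)-D_1(n)\}\to\big\{r(\eta-\gamma\kappa)_+-\Delta\big\}\ln(1/\alpha).$$
**(End of Proof)**
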